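\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ee}{\mathbf{e}}

\begin{document}
\title{Control in Hilbert Space with a Non-Lipschitz Drift Derivative:\\ Generic Existence and Generic Non-Existence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the control problems in Hilbert space studied by Bensoussan, Cheung and Yam \cite{BCY}, whose drift is nonlinear in the state and linear in the control. They solve the forward-backward system of the Maximum Principle for every initial state, when the costs are strongly convex and the derivative of the drift satisfies a Lipschitz condition with a small constant. We replace this condition by a concave modulus $\omega$, and show that existence is governed by the integral $\int_0^1 dt/\sqrt{t\omega(t)}$. If it diverges, and the costs are bounded below with gradients locally of the same modulus, then on any horizon an optimal control exists for a dense $G_\delta$ set of initial states. If it converges, we construct, in a separable infinite dimensional space, an arbitrarily small drift of that modulus for which, with the costs $\frac12|x|^2$, the system is solvable only for a nowhere dense set of initial states, on every horizon. If the running cost is centred at a suitable other point, the system has no solution for any initial state $x$ once the horizon exceeds a constant plus $\log(1+|x|)$. This covers every H\"older exponent below one, and among the moduli $t\log^\theta(1/t)$ the threshold is $\theta=2$. Finally, existence for all initial states can fail for every modulus that is not Lipschitz.
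\end{abstract}

\section{INTRODUCTION}

Motivated by the lifting of mean field type control problems, Bensoussan, Cheung and Yam \cite{BCY} studied the dynamics $\dot y=A(y)+Bv$ in a Hilbert space, with strongly convex costs. They proved that the forward-backward ordinary differential equation (FBODE) of the Maximum Principle has a unique solution on the whole horizon, and that this solution is optimal. Their main hypothesis on the drift is that $DA$ is Lipschitz, with a constant that is small and decays at infinity. The later theory of Bensoussan, Wong, Yam and Yuan \cite{BWYY} treats much more general mean field drifts, again with bounded and decaying second derivatives. In $\RR^n$, no such hypothesis is needed for existence: for a Lipschitz drift of class $C^1$, the direct method gives an optimal control, and hence a solution of the FBODE. It is observed in \cite[Section 2.2]{BCY} that this argument is not available in a Hilbert space. This leaves open how much regularity of $DA$ existence really requires.

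Without compactness, the usual expectation is that minimizers may fail to exist for some data but do exist for generic data. This is the content of the perturbed minimization principles of Ekeland and Lebourg \cite{EL} and Stegall \cite{St}. Closest to our setting is Ekeland's theorem \cite{Ek} that, on a complete connected Hilbert manifold, a generic point is joined to a given one by a minimal geodesic, although some points are not joined to it by any geodesic \cite{At}. The exceptional sets in such results can be large in measure, see Matou\v{s}ek and Matou\v{s}kov\'a \cite{MM}, but they are meagre. For a recent study of compactness and existence in optimal control, see Coron, Deng and Zhang \cite{CDZ}. On the side of differential equations, Godunov \cite{Go} showed that Peano's theorem fails in infinite dimensions, and Shkarin \cite{Sh2} showed that Osgood's condition $\int_0dt/\omega(t)=\infty$ cannot be weakened there. These counterexamples concern Cauchy problems for general vector fields. They do not apply to the FBODE, which is the Euler equation of a coercive functional and leaves the initial adjoint state free.

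We determine exactly when generic existence holds, in terms of the modulus of continuity $\omega$ of $DA$. Let $\mathcal S_T$ be the set of initial states for which the FBODE has a solution on $[0,T]$. In a separable infinite dimensional space, and under the standing assumptions of Section 2, there are three regimes.
\begin{enumerate}
\item If $\omega$ is Lipschitz, and the further conditions of \cite{BCY} hold, then $\mathcal S_T$ is the whole space \cite[Theorem 5]{BCY}.
\item If $\omega$ is not Lipschitz and $\int_0^1dt/\sqrt{t\omega(t)}=\infty$, then $\mathcal S_T$ contains a dense $G_\delta$ set (Theorem \ref{generic}), but its complement can be dense for every $T$ (Theorem \ref{dense}).
\item If $\int_0^1dt/\sqrt{t\omega(t)}<\infty$, then $\mathcal S_T$ can be \emph{nowhere dense} for every $T$ (Theorem \ref{main}).
\end{enumerate}
The examples have quadratic costs and arbitrarily small drifts. The third statement is the main result. In that example a generic initial state has no optimal control, and not even a stationary one, on any horizon. We know of no earlier problem of this type for which $\mathcal S_T$ fails to be dense.

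The proof of Theorem \ref{generic} follows Ekeland's strategy \cite{Ek}, combined with the second order form of Osgood's lemma used, for instance, in \cite{CISS}. The counterexample joins two mechanisms. The first is the dead core phenomenon for elliptic inequalities \cite{Va,PSZ}, which occurs exactly when the integral converges. We use it to make a block of coordinates forget its initial value. The second is a resonance with continuous spectrum, adapted from Shkarin's counterexample to Rolle's theorem \cite{Sh1}. By itself, this obstruction needs special initial data. Placed after a dead core, it applies to an open set of data. One coordinate serves as a clock that switches these effects on and off in infinitely many blocks, a device familiar from counterexamples to Peano's theorem \cite{HJ}.

Section 2 describes the model and Section 3 the necessary conditions. Section 4 proves generic existence. Section 5 contains the local obstruction. In Section 6 we build the drift and derive \textit{a priori} estimates, and in Section 7 we prove the non-existence theorems.

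\section{THE MODEL}

\subsection{ASSUMPTIONS}

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes only at $0$. It is subadditive and $\omega(t)/t$ is nonincreasing. In particular,
\begin{equation}
\min(t,t_0)\le \frac{t_0}{\omega(t_0)}\,\omega(t),\qquad t\ge0,\ t_0>0.\label{conc}
\end{equation}
We call $\omega$ \emph{non-Lipschitz} if $\omega(t)/t\to\infty$ as $t\to0$, and we set
\[
\II(\epsilon):=\int_0^\epsilon\frac{dt}{\sqrt{t\,\omega(t)}}.
\]
If $\II(1)<\infty$, then $\omega$ is non-Lipschitz.

Let $\HH$ and $\mathcal V$ be real Hilbert spaces. The drift $A:\HH\to\HH$ is of class $C^1$ and satisfies
\begin{equation}
A(0)=0,\qquad \|DA(x)\|\le\gamma,\qquad
\|DA(x_1)-DA(x_2)\|\le b\,\omega\!\left(\frac{|x_1-x_2|}{1+\max(|x_1|,|x_2|)}\right).\label{HA}
\end{equation}
For $\omega(t)=t$, the last inequality is assumption (2.5) of \cite{BCY}. The costs $F,F_T:\HH\to\RR$ are $C^1$ and bounded below, and on each bounded set there is a constant $C$ with
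\begin{equation}
|DF(x_1)-DF(x_2)|+|DF_T(x_1)-DF_T(x_2)|\le C\omega(|x_1-x_2|).\label{HF}
\end{equation}
Finally, $B\in\mathcal L(\mathcal V;\HH)$, and $N\in\mathcal L(\mathcal V;\mathcal V)$ is self-adjoint, positive and invertible. These are our \emph{standing assumptions}.

All the counterexamples use the data
\begin{equation}
\mathcal V=\HH,\qquad B=N=I,\qquad F(x)=\tfrac12|x-y_*|^2,\qquad F_T(x)=\tfrac12|x|^2,\label{quad}
\end{equation}
with a fixed $y_*\in\HH$.

\begin{rem}
For $y_*=0$, the data \eqref{quad} satisfy the assumptions of \cite{BCY} on the costs and the control, with all constants equal to one. For a given horizon, the smallness conditions of \cite{BCY} then hold as soon as $b$ and $\gamma$ are small. What our examples give up is the regularity of $DA$.
\end{rem}

\subsection{THE PROBLEM}

The problem is autonomous, so we start at time $0$. For $x\in\HH$ and $v\in L^2(0,T;\mathcal V)$, the state solves $\dot y=A(y)+Bv$ with $y(0)=x$. We set
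\[
J(x,v):=\int_0^T\Big(F(y(s))+\tfrac12(v(s),Nv(s))\Big)ds+F_T(y(T)),\qquad V(x):=\inf_vJ(x,v).
\]

\section{NECESSARY CONDITIONS OF OPTIMALITY}

To any pair $(x,v)$ we associate the adjoint state $z$, which solves $-\dot z=DA(y)^*z+DF(y)$ with $z(T)=DF_T(y(T))$.

\begin{prop}\label{grad}
Under the standing assumptions, $J$ is of class $C^1$, with
\[
D_xJ(x,v)=z(0),\qquad D_vJ(x,v)=Nv+B^*z.
\]
On each bounded set, $DJ$ is bounded and has modulus $C\omega$ for some $C$.
\end{prop}

\begin{proof}
By Gronwall's lemma, $(x,v)\mapsto y\in C([0,T];\HH)$ is Lipschitz. Applied to the adjoint equation, with \eqref{HA} and \eqref{HF}, the same lemma shows that $(x,v)\mapsto z$ is bounded and has modulus $C\omega$ on bounded sets. Linearizing the state equation and integrating by parts against $z$ gives the stated formulas for the G\^ateaux derivatives. They are continuous, so they are Fr\'echet derivatives.
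\end{proof}

Thus $v$ is a stationary point of $J(x,\cdot)$ exactly when $v=-N^{-1}B^*z$, where $(y,z)\in C^1([0,T];\HH\times\HH)$ solves the FBODE
\begin{equation}
\left\{\begin{aligned}
&\dot y=A(y)-BN^{-1}B^*z,\\
&-\dot z=DA(y)^*z+DF(y),\\
&y(0)=x,\quad z(T)=DF_T(y(T)).
\end{aligned}\right.\label{FB}
\end{equation}
We denote by $\mathcal S_T$ the set of $x$ for which \eqref{FB} has a solution. If $x\notin\mathcal S_T$, then $J(x,\cdot)$ has no minimizer, local or global.

\section{GENERIC EXISTENCE}

\begin{thm}\label{generic}
We make the standing assumptions, with arbitrary $b$ and $\gamma$, and assume $\II(1)=\infty$. For every $T>0$ there is a dense $G_\delta$ set of $x\in\HH$ for which $J(x,\cdot)$ has a unique minimizer, to which every minimizing sequence converges. This set is contained in $\mathcal S_T$.
\end{thm}

\begin{proof}
\emph{Step 1: the initial adjoint state.} For $x$ in a bounded set, the controls with $J(x,v)\le V(x)+1$ form a bounded set. Hence $V$ is Lipschitz on bounded sets. Define
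\[
P_\epsilon(x):=\{D_xJ(x,v):J(x,v)\le V(x)+\epsilon\},\qquad
\Delta(x):=\inf_{0<\epsilon<1}\operatorname{diam}P_\epsilon(x).
\]
If $x'$ is close enough to $x$, every control that is $\epsilon/2$-optimal for $x'$ is $\epsilon$-optimal for $x$. By Proposition \ref{grad}, we then have $\Delta(x')\le\operatorname{diam}P_\epsilon(x)+C\omega(|x-x'|)$. So $\Delta$ is upper semicontinuous, and $\{\Delta=0\}$ is a $G_\delta$ set.

We use the density theorem of proximal analysis \cite[Chapter 1, Theorem 3.1]{CLSW}. It states that, for a real lower semicontinuous function $V$ on a Hilbert space, there is a dense set of points $x$ at which, for some $\pi\in\HH$ and $C\ge0$,
\begin{equation}
V(x+h)\ge V(x)+(\pi,h)-C|h|^2\quad\text{for all small }h.\label{prox}
\end{equation}
On the other hand, for $\pi'\in P_\epsilon(x)$ and $|h|\le1$, Proposition \ref{grad} gives
\begin{equation}
V(x+h)\le V(x)+\epsilon+(\pi',h)+C|h|\,\omega(|h|).\label{upper}
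\end{equation}
Hence $|\pi-\pi'|\le\epsilon/t+C(t+\omega(t))$ for all small $t>0$, and so $\Delta(x)=0$. Therefore $\{\Delta=0\}$ is dense.

\emph{Step 2: propagation in time.} Let $\Delta(x)=0$, and let $(v_j)$ be a minimizing sequence, with states $y_j$ and adjoint states $z_j$. These are uniformly bounded, and $(z_j(0))$ is a Cauchy sequence. Put $R_j:=D_vJ(x,v_j)$. Moving $v_j$ a distance $t\le1$ in the direction $-R_j$ shows that
\[
t\|R_j\|\le J(x,v_j)-V(x)+Ct\,\omega(t).
\]
So $R_j\to0$ in $L^2$. We have $v_j=N^{-1}(R_j-B^*z_j)$.

For two indices $i,j$, let $Y:=|y_i-y_j|$ and $Z:=|z_i-z_j|$, and take any $\epsilon>Z(0)+\|R_i-R_j\|$. Integrating both equations forward from time $0$, we get
\[
Y(s)\le C\epsilon+C\int_0^s(Y+Z),\qquad Z(s)\le\epsilon+C\int_0^s\big(Z+\omega(Y)\big).
\]
Gronwall's lemma removes the terms $\int Y$ from the first inequality and $\int Z$ from the second. With a larger $C$, this yields
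\[
Z(s)\le C\epsilon+C\int_0^s\omega(Y),\qquad Y(s)\le\phi(s):=C\epsilon+C\int_0^s\!\!\int_0^{s'}\omega(Y(s''))\,ds''ds'.
\]
We have $\dot\phi(0)=0$ and $0\le\ddot\phi\le C\omega(\phi)$. Multiplying by $\dot\phi$ and integrating gives $\dot\phi^2\le2C\phi\,\omega(\phi)$. Hence
\[
\int_{C\epsilon}^{\phi(T)}\frac{dt}{\sqrt{t\,\omega(t)}}\le\sqrt{2C}\,T.
\]
As $i,j\to\infty$ we may let $\epsilon\to0$, and then $\phi(T)\to0$ because $\II(1)=\infty$. So $(z_j)$ converges uniformly, and $(v_j)$ converges in $L^2$ to a minimizer. Since every minimizing sequence converges, the minimizer is unique.
\end{proof}

\section{THE LOCAL OBSTRUCTION}

In this section $E:=L^2(1,2)$, with variable $q$, and $w$ denotes an $E$-valued function of time of class $C^2$. Wherever $w\neq0$, the function $u:=|w|$ satisfies
\begin{equation}
\ddot u\ge(w,\ddot w)/|w|.\label{norm}
\end{equation}

\subsection{LOSS OF THE INITIAL DATA}

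\begin{prop}\label{core}
Let $\mu>0$. Suppose that $|w|\le\epsilon$ and $(w,\ddot w)\ge\mu|w|\,\omega(|w|)$ on a compact interval of length $L$, where $\II(\epsilon)<\sqrt\mu\,L/2$. Then $w$ vanishes at some point of the interval.
\end{prop}

\begin{proof}
Otherwise $u=|w|$ satisfies $\ddot u\ge\mu\omega(u)>0$. Let $s_0$ be its minimum point. After reversing time if necessary, $u$ increases on $[s_0,s_0+L/2]$. There, with $\bar u:=u-u(s_0)$,
\[
\dot u^2\ge2\mu\int_{u(s_0)}^{u}\omega\ge2\mu\int_0^{\bar u}\omega\ge\mu\,\bar u\,\omega(\bar u),
\]
by the monotonicity and concavity of $\omega$. Integration gives $\sqrt\mu\,L/2\le\II(\epsilon)$, a contradiction.
\end{proof}

\begin{prop}\label{robin}
Let $s_-<s_0$, and suppose that $\ddot w(s)$ is a nonnegative multiple of $w(s)$ for each $s\in[s_-,s_0]$. If $w(s_-)=0$ or $\dot w(s_-)=w(s_-)$, then $\dot w(s_0)=h_0w(s_0)$ for some number $h_0\ge0$.
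\end{prop}

\begin{proof}
For $f,f'\in E$, the function $(w,f)(\dot w,f')-(w,f')(\dot w,f)$ is constant and vanishes at $s_-$. So $w$ and $\dot w$ are always linearly dependent. Also, $(w,\dot w)$ is nondecreasing and nonnegative at $s_-$. This proves the claim if $w(s_0)\ne0$. If $w(s_0)=0$, then $w\equiv0$, since $|w|$ is nondecreasing, and the claim holds with $h_0=0$.
\end{proof}

\subsection{RESONANCE}

Fix a smooth function $\vartheta:\RR\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, and let $\Theta(t):=-\int_t^\infty\vartheta$. Let $Q$ be multiplication by $q$ on $E$, let $\varphi(q):=q-1$, and let $\kappa:=10^{-3}$. We define
\[
\sigma(w):=\tfrac12(Qw,w)+\kappa(\varphi,w),\qquad W(w):=\Theta(\sigma(w))-\tfrac3{16}\Theta(4|w|^2).
\]
The function $W$ is smooth, has bounded derivatives, and vanishes for $|w|\ge3$. Its gradient is
\begin{equation}
DW(w)=\vartheta(\sigma(w))(Qw+\kappa\varphi)-\tfrac32\vartheta(4|w|^2)\,w.\label{DW}
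\end{equation}
Since $\sigma(w)\le|w|^2+\kappa|w|$, we have $\vartheta(4|w|^2)\le\vartheta(\sigma(w))$, and both factors equal $1$ when $|w|\le\frac12$.

\begin{prop}\label{res}
Let $0<\delta\le1$, $0<s_1-s_0\le6\delta$ and $h_0,h_1\ge0$. Let $c_0$ and $g$ be continuous functions on $[s_0,s_1]$ with $\frac12\le c_0\le\frac32$ and $0\le g\le400/\delta^2$. Suppose that $g\ge100/\delta^2$ on a subinterval of length $\delta/2$. Then the problem
\begin{equation}
\ddot w=c_0w+g\,DW(w),\qquad \dot w(s_0)=h_0w(s_0),\qquad\dot w(s_1)=-h_1w(s_1)\label{bvp}
\end{equation}
has no solution.
\end{prop}

\begin{proof}
Let $w$ be a solution. Set $d:=g\,\vartheta(\sigma(w))$ and $c:=c_0-\frac32g\,\vartheta(4|w|^2)$. These are continuous scalar functions with $0\le d\le g$ and $c\ge\frac12-\frac32d$. By \eqref{DW},
\begin{equation}
\ddot w=(c+dQ)w+\kappa\,d\,\varphi.\label{lin}
\end{equation}
Integrals without limits are over $[s_0,s_1]$. We have $\int d>0$. Indeed, if $d\equiv0$ then $\ddot w=c_0w$, and testing with $w$ gives $w\equiv0$. But then $d=g\not\equiv0$.

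For $q\in[1,2]$ and scalar $\psi\in H^1(s_0,s_1)$, define
\[
\mathfrak a_q(\psi):=\int\big(|\dot\psi|^2+(c+qd)|\psi|^2\big)+h_0|\psi(s_0)|^2+h_1|\psi(s_1)|^2.
\]
Let $\lambda(q)$ be the lowest eigenvalue of this form. It is continuous in $q$, and $\lambda(2)\ge\frac12$.

\emph{Step 1: $\lambda(1)\ge0$.} Otherwise $\lambda(q_*)=0$ for some $q_*\in(1,2)$. The first eigenfunction $\psi$ is positive, solves $\ddot\psi=(c+q_*d)\psi$, and satisfies the boundary conditions in \eqref{bvp}. Hence, in $E$,
\[
0=\int(\psi\ddot w-\ddot\psi w)=(Q-q_*)\int d\,\psi\,w+\kappa\,\varphi\int d\,\psi.
\]
As $\int d\,\psi>0$, this says that $(q-1)/(q-q_*)$ belongs to $L^2(1,2)$, which is false.

\emph{Step 2: $w$ is small.} The same formula defines $\mathfrak a_1$ on $E$-valued functions. It is nonnegative there, by Step 1 and expansion in an orthonormal basis. For a measurable set $S\subset(1,2)$, we test \eqref{lin} with $w_S:=1_Sw$ and obtain
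\begin{equation}
\mathfrak a_1(w_S)+\int d\,\big((Q-1)w_S,w_S\big)=-\kappa\int d\,(\varphi,w_S).\label{energy}
\end{equation}
We drop the first term. Since $S$ is arbitrary, for almost every $q$,
\[
(q-1)\int d(s)\,w(s,q)^2\,ds\le\kappa\,(q-1)\int d(s)\,|w(s,q)|\,ds.
\]
Dividing by $q-1$, using the Cauchy--Schwarz inequality and integrating in $q$, we find
\begin{equation}
\int d\,|w|^2\le\kappa^2\int d.\label{small}
\end{equation}
In particular $|w|\le\kappa$ at some time. Now take $S=(1,2)$ in \eqref{energy}. Since $c+d\ge-d/2$ and $|\varphi|\le1$, estimate \eqref{small} gives
\[
\int|\dot w|^2\le\tfrac12\int d\,|w|^2+\kappa\int d\,|w|\le\tfrac32\kappa^2\int d\le\frac{3600\,\kappa^2}{\delta}.
\]
Therefore $|w|\le\kappa+(6\cdot3600\,\kappa^2)^{1/2}<\frac12$ on $[s_0,s_1]$.

\emph{Step 3.} By Step 2, $d=g$ and $c+d=c_0-g/2$. We test $\mathfrak a_1$ with one arch of a sine function on the given subinterval of length $\delta/2$. This gives
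\[
\lambda(1)\le\frac{4\pi^2}{\delta^2}+\frac32-\frac{50}{\delta^2}<0,
\]
which contradicts Step 1.
\end{proof}

\section{THE DRIFT}

From now on $\HH$ is separable and infinite dimensional, $\omega$ is non-Lipschitz, and $b>0$ is given. We put $\eta:=\min(b,10^{-3})$.

\subsection{CONSTRUCTION}

We identify $\HH$ with $\RR\oplus E\oplus E\oplus\cdots$. We write $y=(r,w_1,w_2,\dots)$ and $\ee:=(1,0,0,\dots)$. The variable $\ell:=\log|r|$ will be the clock.

Let $(\ell_n)_{n\ge1}$ be a dense sequence in $\RR$, and let $\delta_n:=1/n$. Fix a smooth function $\chi:\RR\to[0,1]$, compactly supported in $(0,3)$ and equal to $1$ on $[1,2]$. For $w\in E$, let
\[
U(w):=-\int_{|w|}^\infty\omega(t)\vartheta(t)\,dt,\qquad\text{so that}\qquad DU(w)=\vartheta(|w|)\,\omega(|w|)\frac{w}{|w|},
\]
with $DU(0)=0$. For parameters $\beta_n\ge0$ and $0<\rho_n\le1$, we define
\begin{align*}
\Pi_n(\ell,w)&:=\beta_n\,\chi\Big(\frac{\ell-\ell_n}{\delta_n}-3\Big)U(w)+\frac{200}{\delta_n^2}\,\chi\Big(\frac{\ell-\ell_n}{\delta_n}\Big)\rho_n^2\,W\Big(\frac{w}{\rho_n}\Big),\\
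a_n(y)&:=\frac1r\,\vartheta\Big(\frac{|y|}{n}\Big)\,\Pi_n(\log|r|,w_n),
\end{align*}
with $a_n=0$ for $r=0$. The function $\Pi_n$ vanishes unless $\ell$ lies in the \emph{zone} $[\ell_n,\ell_n+6\delta_n]$. A decreasing clock first meets the term with $U$, and then the term with $W$.

To choose the parameters, we use the two norms
\begin{align*}
\|f\|_\omega&:=\sup|f|+\sup|Df|+\sup_{y\ne y'}\frac{|Df(y)-Df(y')|}{\omega(|y-y'|)},\\
[f]&:=\sup_{r\neq0}\Big(1+\frac1{|r|}\Big)|f|+\sup\,(1+|y|)|Df|+\sup_{y\ne y'}\frac{|Df(y)-Df(y')|}{\omega\big(|y-y'|/(1+\max(|y|,|y'|))\big)}.
\end{align*}

\begin{prop}\label{size}
For each $n$ there is a constant $C_n$, independent of $\beta_n$ and $\rho_n$, such that
\[
[a_n]+\sup|\Pi_n|\le C_n\Big(\beta_n+\frac{\rho_n}{\omega(\rho_n)}\Big).
\]
\end{prop}

\begin{proof}
Let $|w|\ge|w'|>0$ and $t:=|w-w'|$. By subadditivity and \eqref{conc},
\[
\Big|\omega(|w|)\frac w{|w|}-\omega(|w'|)\frac{w'}{|w'|}\Big|\le\omega(t)+2\,\omega(|w|)\min\Big(1,\frac t{|w|}\Big)\le3\,\omega(t).
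\]
Hence $\|U\|_\omega<\infty$.

The gradient of $\rho^2W(\cdot/\rho)$ varies by at most $C\min(t,\rho)$ over a distance $t$. By \eqref{conc}, it follows that $\|\rho^2W(\cdot/\rho)\|_\omega\le C\rho/\omega(\rho)$ for $\rho\le1$.

The other factors in $a_n$ combine into fixed smooth functions with bounded derivatives. Multiplication by these is bounded for $\|\cdot\|_\omega$. So the stated bound holds with $\|a_n\|_\omega$ in place of $[a_n]$.

Finally, $a_n$ is supported in $\{|y|\le R,\ |r|\ge1/R\}$ for some $R$ depending only on $n$. For such functions we have $[f]\le C_R\|f\|_\omega$. This is clear for the first two terms of $[f]$. For the third, let $m:=\max(|y|,|y'|)$. If $m\le2R+1$, then
\[
\omega(|y-y'|)\le(2R+2)\,\omega\big(|y-y'|/(1+m)\big).
\]
If $m>2R+1$, then either both gradients vanish or $|y-y'|/(1+m)\ge\frac12$.
\end{proof}

Since $\rho/\omega(\rho)\to0$, we can arrange that
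\begin{equation}
[a_n]\le2^{-n}\eta,\qquad \sup|\Pi_n|\le\frac{2^{-n}}{4\sup|\vartheta'|}.\label{choice}
\end{equation}
We do so in one of two ways.
\begin{itemize}
\item[(I)] We take $\beta_n=0$ and $\rho_n$ small.
\item[(II)] If $\II(1)<\infty$, we first take $\beta_n>0$ small. We then take $\epsilon_n\in(0,1]$ with $\II(\epsilon_n)<\delta_n\sqrt{\beta_n}/6$, and finally $\rho_n\le\epsilon_n/6$ small.
\end{itemize}
In both cases we define
\begin{equation}
a:=\sum_{n\ge1}a_n,\qquad A(y):=a(y)\,\ee.\label{drift}
\end{equation}
Then $a$ is $C^1$ and $[a]\le\eta$. So $A$ satisfies \eqref{HA} with the given $b$ and with $\gamma=b$.

\subsection{\textit{A PRIORI} ESTIMATES}

Let $(y,z)$ be any solution of \eqref{FB} for the data \eqref{quad} and \eqref{drift}, with $y_*=0$ or $y_*=3\ee$. We write $p:=(z,\ee)$, and $k:=p/r$ when $r\ne0$.

\begin{prop}\label{first}
For $0\le s\le T$,
\begin{align}
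&\big|z(s)-(y(s)-y_*)-e^{s-T}y_*\big|\le8\eta,\label{estz}\\
&\big|y(s)-y_*-e^{-s}(x-y_*)+e^{-T}\sinh(s)\,y_*\big|\le9\eta.\label{esty}
\end{align}
If $y_*=0$ and $r(0)\neq0$, then $r$ never vanishes, and both $k$ and $-\dot\ell$ take values in $[\frac12,2]$.
\end{prop}

\begin{proof}
The function $\xi:=z-(y-y_*)$ satisfies $\dot\xi=\xi-DA(y)^*z-A(y)$ and $\xi(T)=y_*$. Since $[a]\le\eta$, we have $|DA(y)^*z+A(y)|\le\eta(|\xi|+4)$. Variation of constants gives $\sup|\xi|\le3+\eta(\sup|\xi|+4)$. Hence $|\xi|\le4$, and then \eqref{estz} follows. Integrating $\dot y=-(y-y_*)-\xi+A(y)$ gives \eqref{esty}.

Now let $y_*=0$. Then
\[
\dot r=\alpha_1r-p,\qquad-\dot p=r+\alpha_2p,\qquad p(T)=r(T),
\]
where $\alpha_1:=a/r$ (extended by $0$) and $\alpha_2:=\partial_ra$ are continuous and bounded by $\eta$. Let $K$ solve
\[
\dot K=K^2-1-(\alpha_1+\alpha_2)K,\qquad K(T)=1.
\]
We have $\dot K>0$ when $K=\frac54$ and $\dot K<0$ when $K=\frac34$. So $K$ exists on $[0,T]$ and stays in $[\frac34,\frac54]$. A direct computation gives $\frac d{ds}(p-Kr)=(K-\alpha_2)(p-Kr)$. Hence $p=Kr$ and $\dot r=(\alpha_1-K)r$, which proves the last claim.
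\end{proof}

We also need the equation of each block. The $n$-th component of $z$ is $-\dot w_n$. At times when $r\ne0$ and $|y|\le n$, the system \eqref{FB} therefore gives
\begin{equation}
\ddot w_n=c_0\,w_n+k\,D_w\Pi_n(\ell,w_n),\qquad
c_0:=1+k\sum_{j\ge1}\Pi_j(\ell,w_j)\frac{\vartheta'(|y|/j)}{j\,|y|}.\label{block}
\end{equation}
The terminal condition is $\dot w_n(T)=-w_n(T)$. The function $c_0$ is continuous. By \eqref{choice}, it lies in $[\frac12,\frac32]$ whenever $|k|\le2$.

\section{NON-EXISTENCE}

\subsection{STATEMENT OF RESULTS}

\begin{thm}\label{main}
Let $\HH$ be separable and infinite dimensional, let $\omega$ be a modulus with $\II(1)<\infty$, and let $b>0$. There is a drift $A$, satisfying \eqref{HA} with this $b$ and with $\gamma=b$, such that the following hold for the data \eqref{quad}.
\begin{itemize}
\item[(a)] Let $y_*=0$. For every $\tau>0$ there is a dense open set $\mathcal O_\tau\subset\HH$ such that \eqref{FB} has no solution when $x\in\mathcal O_\tau$ and $T\ge\tau$. Hence every $\mathcal S_T$ is nowhere dense, and for $x$ in a dense $G_\delta$ set there is no solution on any horizon.
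\item[(b)] Let $y_*=3\ee$. There is a constant $T_0$ such that, for every $x\in\HH$, the system \eqref{FB} has no solution when $T\ge T_0+\log(1+|x|)$.
\end{itemize}
\end{thm}

In (b) we drop the normalization $DF(0)=0$ of \cite{BCY}. This cannot be avoided, since under the normalizations of that paper $y=z=0$ solves \eqref{FB} for $x=0$.

\begin{thm}\label{dense}
Let $\HH$ be separable and infinite dimensional, let $\omega$ be any non-Lipschitz modulus, and let $b>0$. There is a drift $A$, satisfying \eqref{HA} with this $b$ and with $\gamma=b$, such that for the data \eqref{quad} with $y_*=0$ there is a dense set of initial states for which \eqref{FB} has no solution on any horizon.
\end{thm}

\subsection{CROSSING A ZONE}

Both theorems rest on the following proposition.

\begin{prop}\label{cross}
Let $n\ge1$ and $0\le s_*<T$. No solution of \eqref{FB}, for the data of Section 6, has all of the following properties on $[s_*,T]$.
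\begin{itemize}
\item[(i)] We have $|y|\le n$, $r\ne0$ and $|k|\le2$.
\item[(ii)] We have $\ell(s_*)>\ell_n+6\delta_n$ and $\ell(T)<\ell_n$. Whenever $\ell\in[\ell_n,\ell_n+6\delta_n]$, both $k$ and $-\dot\ell$ lie in $[\frac12,2]$.
\item[(iii)] In case (I), $w_n(s_*)=0$. In case (II), $|w_n(s_*)|\,e^{-(s^\sharp-s_*)/2}\le\epsilon_n/2$, where $s^\sharp$ is the first time after $s_*$ at which $\ell=\ell_n+6\delta_n$.
\end{itemize}
\end{prop}

\begin{proof}
Suppose there is such a solution. We write $w:=w_n$, and drop the index from $\delta_n,\beta_n,\epsilon_n,\rho_n$. By (ii), the clock crosses the zone exactly once in $[s_*,T]$. Let $[s_0,s_1]\subset(s_*,T)$ be the time interval on which $\ell\in[\ell_n,\ell_n+3\delta]$. Its length is at most $6\delta$. Outside this interval, \eqref{block} shows that $\ddot w$ is a nonnegative multiple of $w$.

\emph{Step 1: $w(s_-)=0$ for some $s_-\in[s_*,s_0)$.} In case (I) we take $s_-=s_*$. In case (II), let $u:=|w|$. Where $u>3\rho$, the term with $W$ vanishes, so $\ddot u\ge u/2$ by \eqref{norm} and \eqref{block}. Consider
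\[
\zeta(s):=u(s)-3\rho-u(s_*)\,e^{-(s-s_*)/2},\qquad s_*\le s\le T.
\]
We have $\zeta(s_*)<0$. At any point where $\zeta>0$ we have $\ddot\zeta>0$. If $\zeta(T)>0$, then $\dot\zeta(T)<0$, because $\dot u(T)=-u(T)$. So $\zeta$ has no positive maximum, and $\zeta\le0$. By (iii) and $\rho\le\epsilon/6$, we get $|w|\le\epsilon\le1$ on $[s^\sharp,T]$.

The clock spends a time at least $\delta/2$ in $[\ell_n+4\delta,\ell_n+5\delta]$. During this time, \eqref{block} gives $(w,\ddot w)\ge\frac\beta2|w|\,\omega(|w|)$. Since
\[
\II(\epsilon)<\frac{\delta\sqrt\beta}6<\sqrt{\frac\beta2}\;\frac\delta4,
\]
Proposition \ref{core} provides the time $s_-$.

\emph{Step 2: the contradiction.} We apply Proposition \ref{robin} on $[s_-,s_0]$. We apply it again on $[s_1,T]$ with time reversed, using $\dot w(T)=-w(T)$. This gives
\[
\dot w(s_0)=h_0w(s_0),\qquad\dot w(s_1)=-h_1w(s_1),\qquad h_0,h_1\ge0.
\]
By \eqref{block}, the function $w/\rho$ then solves \eqref{bvp} on $[s_0,s_1]$, with
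\[
g=\frac{200}{\delta^2}\,k\,\chi\Big(\frac{\ell-\ell_n}\delta\Big).
\]
We have $0\le g\le400/\delta^2$. Moreover $g\ge100/\delta^2$ while $\ell\in[\ell_n+\delta,\ell_n+2\delta]$, which lasts for a time at least $\delta/2$. This contradicts Proposition \ref{res}.
\end{proof}

\subsection{PROOFS OF THE THEOREMS}

Let $\mathcal D$ be the set of states $x=(r^0,w_1^0,w_2^0,\dots)$ with $r^0\neq0$ and with only finitely many $w_n^0\ne0$. It is dense in $\HH$. For $\tau>0$, consider the conditions
\begin{equation}
|x|<n-1,\qquad \ell_n+6\delta_n<\log|r^0|<\ell_n+\tau/4.\label{start}
\end{equation}
Since $(\ell_n)$ is dense and $\delta_n\to0$, every $x$ with $r^0\ne0$ satisfies \eqref{start} for infinitely many $n$.

Suppose that $y_*=0$, that $T\ge\tau$, and that \eqref{start} holds. By Proposition \ref{first}, any solution of \eqref{FB} satisfies $|y|\le|x|+1$, has $k$ and $-\dot\ell$ in $[\frac12,2]$, and has $\ell(T)\le\ell(0)-\tau/2<\ell_n$. So it has properties (i) and (ii) of Proposition \ref{cross}, with $s_*=0$.

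\begin{proof}[Proof of Theorem \ref{dense}]
Take the drift of case (I). Given $x\in\mathcal D$ and $T>0$, choose $n$ such that $w_n^0=0$ and \eqref{start} holds with $\tau=T$. Any solution would have properties (i)--(iii), which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take the drift of case (II).

(a) Let $\mathcal O_\tau$ be the set of $x$ with $r^0\neq0$ which, for some $n$, satisfy both \eqref{start} and $|w_n^0|<\epsilon_n/2$. This set is open and contains $\mathcal D$. For $x\in\mathcal O_\tau$ and $T\ge\tau$, any solution would have properties (i)--(iii), which is impossible. The dense $G_\delta$ set in the statement is $\bigcap_{j\ge1}\mathcal O_{1/j}$.

(b) Fix $n\ge4$ whose zone is contained in $[\log1.7,\log1.9]$. Set
\[
s_*:=\log\big(10^3(1+|x|)\big),\qquad T_0:=\log10^3+1+2\log(2/\epsilon_n).
\]
Suppose that a solution exists with $T\ge T_0+\log(1+|x|)$. For $s_*\le s\le T$, estimates \eqref{esty} and \eqref{estz} give
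\[
\big|y(s)-\big(3-\tfrac32e^{s-T}\big)\ee\big|\le0.02,\qquad|p(s)-(3-r(s))|\le0.05.
\]
Hence $r\ge1.48$, $|y|\le n$ and $|k|\le2$ on $[s_*,T]$. This is (i).

We have $r\ge2.4$ on $[s_*,T-1]$, and $r(T)\le1.52$. When $1.7\le r\le1.9$, we have $0.55\le k\le0.8$, and $-\dot\ell=k-a/r$ differs from $k$ by at most $\eta$. This gives (ii).

Finally, $|w_n(s_*)|\le1$ and $s^\sharp-s_*\ge T-1-s_*\ge2\log(2/\epsilon_n)$, which gives (iii). Proposition \ref{cross} now yields a contradiction.
\end{proof}

\subsection{THE CRITERION}

Theorems \ref{generic} and \ref{main} together give the following equivalence.

\begin{cor}
Let $\HH$ be separable and infinite dimensional, and let $\omega$ be a modulus. The following are equivalent.
\begin{itemize}
\item[(i)] $\displaystyle\int_0^1\frac{dt}{\sqrt{t\,\omega(t)}}=\infty$.
\item[(ii)] For all data satisfying the standing assumptions and all $T>0$, an optimal control exists for a dense $G_\delta$ set of initial states.
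\item[(iii)] There is $b>0$ such that, for the data \eqref{quad} with $y_*=0$ and every drift satisfying \eqref{HA} with $\gamma=b$, the set $\mathcal S_T$ is dense in some ball for some $T>0$.
\end{itemize}
\end{cor}

For $\omega(t)=t^\alpha$ with $0<\alpha<1$, these statements fail. If $\omega(t)=t\log^\theta(1/t)$ near $0$, with $\theta\ge0$, they hold exactly when $\theta\le2$. Osgood's condition would give $\theta\le1$. The difference arises because the irregular term $DA(y)^*z$ appears only in the adjoint equation, and must be integrated twice before it affects the state.

\begin{rem}
Step 1 of the proof of Theorem \ref{generic} is valid for every modulus. By \eqref{prox} and \eqref{upper}, the value function in Theorem \ref{main}(a) is Fr\'echet differentiable at a dense set of points of $\mathcal O_T$. So differentiability of the value function at a point does not guarantee an optimal control from that point.
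\end{rem}

\begin{rem}
We do not know whether $\mathcal S_T$ can be empty for a fixed $T$ under the standing assumptions. Our examples concern the abstract Hilbert space problem of \cite{BCY}, and we do not claim that they arise by lifting a mean field type problem.
\end{rem}

\end{document}
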